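# Combinatorial Causal Bandits beyond 1 − 1/e: Sequential Interventions Nearly Match the Best Fixed Set in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial causal bandits (CCB) on a binary linear model (BLM), the best set of $K$ interventions is APX-hard to find. Known algorithms either take exponential time or guarantee only a $1-1/e$ fraction of its reward. We show that this obstacle disappears when the agent sees each variable, in causal order, just before deciding whether to override it. For every fixed $\varepsilon>0$, we compute in polynomial time a policy that never overrides more than $K$ variables and earns at least $1-\varepsilon$ times the reward of the best fixed set. No assumption is made on the depth, the degrees or the sizes of the weights. When the edges and weights are unknown, a polynomial-time learner has $(1-\varepsilon)$-approximation regret $\mathrm{poly}(n/\varepsilon)\log T$, where $n$ is the number of variables and $T$ is the horizon. If the budget can be pooled across rounds, a second polynomial-time learner has exact regret $\tilde O(\mathrm{poly}(n)\sqrt T)$. As a corollary, adaptive seeding efficiently attains $1-\varepsilon$ of the non-adaptive optimum for linear threshold influence maximization on every acyclic network.

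## 1 Introduction

Feng and Chen (2023) introduced combinatorial causal bandits. In each round an agent sets at most $K$ variables of a causal model to $1$, observes all variables, and is paid the value of a target $Y$. For binary linear models they obtained regret $\mathrm{poly}(n)\sqrt T\log T$, so the exponential number of actions is not a statistical obstacle. Their oracle, however, enumerates all $\binom nK$ sets, and they left efficient computation open.

For an agent that commits to a set at the start of each round, the answer is negative. The offline problem contains linear threshold (LT) influence maximization on directed acyclic graphs (DAGs), which is APX-hard (Liu and Tao 2026). The best known polynomial-time ratio is the $1-1/e$ of the greedy algorithm (Kempe, Kleinberg, and Tardos 2003).

A causal system, however, unfolds in an order. An operator can often see that a component has failed before repairing it, and an advertiser can see that a customer has not adopted a product before offering it. We give the agent this ability: it sees the value each variable takes naturally and may then override it. We keep the budget and the benchmark of CCB.

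It is not clear that this helps, since the best fixed set remains hard to find. If the budget only has to hold in expectation, the sequential problem becomes linear and easy. A hard budget is different, because the variables can be strongly correlated and a single early coin can decide whether a constant fraction of the budget is spent. Our main theorem is that the benchmark can still be reached up to $1-\varepsilon$.

The proof views each variable as copying a random parent, so that it has a random line of ancestors. Where these lines rarely merge, spending concentrates and a concave relaxation can be rounded almost without loss. Where they merge often, the relaxation fails, but a small sample of lines represents all the others, and the behavior of the optimum on that sample can be enumerated. We combine the two cases in one convex program.

Our contributions are:

- (a) a polynomial-time $(1-\varepsilon)$ guarantee under a hard budget for every BLM (Theorem 1);
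- (b) the same guarantee for adaptive influence maximization on DAGs (Corollary 1);
- (c) an efficient learner with logarithmic $(1-\varepsilon)$-approximation regret (Theorem 2);
- (d) an efficient learner with exact $\tilde O(\sqrt T)$ regret under a pooled budget (Theorem 3).

## 2 Related Works

**Causal Bandits.** The problem originates with Lattimore, Lattimore, and Reid (2016). Following Feng and Chen (2023), unknown graphs were treated by Feng, Xiong, and Chen (2023), who still use an exact optimization oracle. Malek, Aglietti, and Chiappa (2023) give an efficient method when all variables can be set at once. Lee and Bareinboim (2020) study interventions that depend on other observed variables. Dependence on a variable's own natural value appears in Young, Hernán, and Robins (2014) and in Bareinboim, Forney, and Pearl (2015). We use that kind of intervention for a computational purpose.

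**Influence Maximization and Submodular Bandits.** LT influence maximization is APX-hard on undirected graphs (Schoenebeck and Tao 2019) and on DAGs (Liu and Tao 2026). The ratio $1-1/e$ is tight for greedy (Schoenebeck, Tao, and Yu 2020). Efficient bandit algorithms have the same ratio (Streeter and Golovin 2008; Pasteris et al. 2024).

The closest earlier result is that of Chen, Peng, Schoenebeck, and Tao (2020). Under the full-adoption feedback of Golovin and Krause (2011), they show that adaptive greedy earns $1-1/e$ of the non-adaptive optimum, and no more in the worst case. On acyclic LT networks we improve this to $1-\varepsilon$, with the same feedback and benchmark. Demaine et al. (2014) study a different relaxation, in which incentives are fractional and non-adaptive.

**Rounding and Sampling.** Our objective refines the concave coverage relaxation of Ageev and Sviridenko (2004). Our rounding applies systematic sampling (Madow 1949) along random paths, through a recursion of the kind in Shearer (1985). Enumerating the behavior of an optimum on a small sample is due to Arora, Karger, and Karpinski (1999). Removing correlations with a few random samples is in the spirit of Barak, Raghavendra, and Steurer (2011). Theorem 3 uses the polyhedral confidence sets of Dani, Hayes, and Kakade (2008) and the dual updates of Agrawal and Devanur (2016).

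## 3 Model and Preliminaries

The nodes $1,\dots,n$ are listed in causal order. Node $v$ carries a binary variable $X_v$, with $X_1\equiv1$ and $Y=X_n$. We write $\mathbf X=(X_1,\dots,X_n)$. Each node $v\ge2$ has a nonnegative weight vector $\theta_v=(\theta_{u,v})_u$, supported on $u<v$, with $\|\theta_v\|_1\le1$. Given the earlier variables, its *natural value* $N_v$ is Bernoulli with mean $\theta_v\cdot\mathbf X$. This is the Markovian BLM of Feng and Chen with its zero-mean noise integrated out.

The budget satisfies $1\le K\le n-2$. For $S\subseteq\{2,\dots,n-1\}$, define
$$\sigma(S)=\mathbb E[Y\mid do(\mathbf X_S=\mathbf 1)],\qquad \mathrm{OPT}=\max_{|S|\le K}\sigma(S).$$

A *sequential policy* sees $N_2,N_3,\dots$ in order. After seeing $N_v$ with $v<n$, it either accepts $X_v=N_v$ or *overrides* the node by setting $X_v=1$. Its *value* is $\mathbb E[Y]$. It has *hard budget* $K$ if it never overrides more than $K$ nodes.

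In the online problem, the learner knows only the causal order and plays $T$ independent rounds. Its $\alpha$-approximation regret is
$$R_\alpha(T)=\alpha\,T\,\mathrm{OPT}-\mathbb E\sum_{t=1}^TY_t.$$
The next statement follows directly from the hardness theorem of Liu and Tao (2026).

**Proposition 1 (Hardness for Fixed Sets).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $\alpha<1$ with the following property. No polynomial-time learner that chooses its set at the start of each round has $R_\alpha(T)\le \mathrm{poly}(n)\,T^{1-c}$ for a constant $c>0$.*

We use the live-edge form of the model (Kempe, Kleinberg, and Tardos 2003). Add a node $0$ with $X_0\equiv0$. Each $v\ge2$ independently draws a *parent* $p(v)$, equal to $u\ge1$ with probability $\theta_{u,v}$ and to $0$ otherwise. Then $N_v=X_{p(v)}$. We set $p(1)=0$.

The *lineage* of $v$ is the decreasing sequence $P_v=(v,p(v),p(p(v)),\dots,0)$. Thus $\sigma(S)$ is the probability that $P_n$ meets $S\cup\{1\}$. A *walk* from $v$ is an independent copy of $P_v$.

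**Lemma 1 (Simulating the Parents).** *Suppose $\theta$ is known. Any policy that sees $p(2),\dots,p(v)$ before deciding on $v$ can be implemented by a sequential policy with the same joint law of values and overrides.*

*Proof.* After seeing $N_v$, draw $p(v)$ from its law conditioned on $X_{p(v)}=N_v$. Given the past, the pair $(p(v),N_v)$ then has the correct law. ∎

If such a policy is run with wrong weights and the conditioning event has probability zero, it sets $p(v)=0$.

## 4 Algorithm for BLM with a Hard Budget

In this section $\theta$ is known and $\varepsilon\in(0,1)$. We use the parameters
$$\eta=\frac\varepsilon{10},\qquad M=\Big\lceil\frac8{\eta^6}\Big\rceil,\qquad \delta=\frac\eta{4M},\qquad \gamma=\frac\eta{4Mn}.$$
If $K<M/\eta$, we enumerate all sets, so assume $K\ge M/\eta$.

Scaling $\theta_n$ scales the value of every policy by the same factor, and the case $\theta_n=0$ is trivial. We therefore assume $\|\theta_n\|_1=1$, which gives $\mathrm{OPT}\ge1/n$. Let $S^*$ be an optimal set of size $K$, let $S^+=S^*\cup\{1\}$, and let $z^*$ be the indicator vector of $S^+$.

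### 4.1 An Objective That Can Be Rounded

A *frame* consists of:

- a partition of $\{1,\dots,n\}$ into consecutive, possibly empty *blocks* $B_1<\dots<B_M$;
- a list of $M^2$ nodes, called *anchors*.

For each block $B_i$, draw one walk from each anchor, independently of everything else. These walks are the *probes* of $B_i$. A node of $B_i$ is *marked* if it lies on a probe of $B_i$. Node $0$ forms an extra block $B_0$ and is always marked.

For $v\ge1$, we define three objects.

- The *cut* $c(v)$ is the first marked node of $P_v$ that lies in an earlier block than $v$.
- The *segment* $\Gamma(v)$ is the part of $P_v$ from $v$ up to, but excluding, $c(v)$.
- The *tail* $\Gamma^-(v)$ is the part of $\Gamma(v)$ outside the block of $v$.

Let $z\in[0,1]^n$ with $z_n=0$. Put $z_0=0$ and $z(A)=\sum_{v\in A}z_v$. The cuts $u,c(u),c(c(u)),\dots$ split $P_u$ into at most $M$ segments. Define
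$$L_u(z)=\mathbb E\min\{1,z(P_u)\},\qquad \Psi_u(z)=1-\mathbb E\prod_{\text{segments }\Gamma\text{ of }P_u}\big(1-z(\Gamma)\big)_+,$$
$$Q(z)=\sum_{v,w}z_vz_w\Pr\{\Gamma^-(v)\cap\Gamma^-(w)\neq\emptyset\}.$$
The expectations are over parents and probes. Our objective is $\Psi_n$, which equals $\mathrm{OPT}$ at $z^*$. The form $Q$ controls the variance of the spending. Call $z$ *admissible* if
$$z(B_i)\le(1+\eta)K/M\ \text{ for all } i,\qquad Q(z)\le5K^2/M .$$

**Algorithm 1: BLM-Round**

1. **Input:** a frame and an admissible vector $z$.
2. Draw the probes. Set $z'=(1-2\eta)z$ and $s(0)=1$.
3. For $v=1,\dots,n$:
   - Obtain $p(v)$ by Lemma 1.
   - Set $s(v)=\max\{\eta,\ s(p(v))-z'_v\,s(c(v))\}$.
   - Toss a coin $\xi_v$ that equals $1$ with probability $1-s(v)/s(p(v))$.
   - Say that $v$ *fires* if $\xi_v=1$ and all other coins on $P_v$ are $0$.
   - Override $v$ if $v\ne1$ and $v$ is among the first $K$ nodes to fire.

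Given the parents and probes, $s(v)$ is the probability that all coins on $P_v$ are $0$.

**Lemma 2 (Rounding).** *For every frame and every admissible $z$, Algorithm 1 has hard budget $K$ and value at least $(1-5\eta)\Psi_n(z)$.*

**Lemma 3 (A Frame for the Optimum).** *The function $Q$ is convex for every frame. For some frame, $z^*(B_i)\le(1+\eta)K/M$ for all $i$, and $Q(z^*)\le4K^2/M$.*

Both lemmas are proved in Appendix B.

### 4.2 Optimizing the Objective

Fix a frame, and let $y_u=\min\{1,z(\Gamma(u))\}$. The pair $(\Gamma(u),c(u))$ reveals nothing about the parents of nodes $\le c(u)$, or about the marks in blocks earlier than that of $c(u)$. Hence
$$\Psi_u(z)=\mathbb E\big[y_u+(1-y_u)\Psi_{c(u)}(z)\big],\qquad \Psi_0(z)=0.\tag{1}$$
We introduce variables $a_u$ that stand for $\Psi_u(z)$, with $a_0=0$. The obstacle to convexity is the product $y_ua_{c(u)}$.

Below, a *prefix* is a nonempty initial part of a lineage that does not contain $0$. For a prefix $\pi$ starting at $u$, let $\pi^-$ be $\pi$ without its last node, and define
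$$\Delta_z(\pi)=\min\{1,z(\pi)\}-\min\{1,z(\pi^-)\},$$
$$D_a(\pi)=\mathbb E\big[\mathbb I\{\pi\subseteq\Gamma(u)\}\,(1-a_{c(u)})\ \big|\ P_u\text{ begins with }\pi\big].$$
The function $D_a(\pi)$ is affine in $a$. By telescoping,
$$\mathbb E\big[y_u(1-a_{c(u)})\big]=\mathbb E\sum_{\pi\text{ prefix of }P_u}\Delta_z(\pi)D_a(\pi).\tag{2}$$

Let $a^*_u=\Psi_u(z^*)=\Pr\{P_u\cap S^+\ne\emptyset\}$. We cannot enumerate candidates for $a^*$. We can do so for $D_{a^*}$, because every cut other than $0$ lies on a probe.

A *guess* consists of $N=\lceil2\delta^{-2}\ln(20n^2/\gamma)\rceil$ realizations of the probes, each with a function $\chi^k$ from its marked nodes to $\{0,1\}$. Let $\Gamma^k$, $c^k$ and $y^k_u$ be defined from the marks of realization $k$. With expectations over the lineage only, set
$$\hat D(\pi)=\frac1N\sum_{k=1}^N\mathbb E\big[\mathbb I\{\pi\subseteq\Gamma^k(u)\}\,(1-\chi^k(c^k(u)))\ \big|\ P_u\text{ begins with }\pi\big].$$
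The guess is *accurate* if, for every $u$,
$$\Pr\{P_u\text{ has a prefix }\pi\text{ with }|\hat D(\pi)-D_{a^*}(\pi)|>\delta\}\le\gamma .$$

**Lemma 4 (A Short List of Guesses).** *For every frame, a randomized procedure lists $n^{\mathrm{poly}(1/\varepsilon)}$ guesses in time $n^{\mathrm{poly}(1/\varepsilon)}$. With probability at least $0.9$, one of them is accurate.*

Given a guess, define
$$g_u(z)=\frac1N\sum_k\mathbb E\big[y^k_u\,(1-\chi^k(c^k(u)))\big]=\mathbb E\sum_{\pi\text{ prefix of }P_u}\Delta_z(\pi)\hat D(\pi),$$
$$e_u(a)=\mathbb E\max_{\pi\text{ prefix of }P_u}\big(\hat D(\pi)-D_a(\pi)-\delta\big)_+ .$$
The first expression for $g_u$ shows that it is concave. The function $e_u$ is convex, and it penalizes any $a$ for which the guess is too optimistic. The following program is therefore convex:
$$\begin{aligned}\text{maximize }\ &a_n\quad\text{over } z,a\in[0,1]^n\text{ with }z_n=0,\ \ z(B_i)\le(1+\eta)K/M\ \ \forall i,\\ \text{subject to }\ &Q(z)\le4K^2/M,\\ &a_u\le\mathbb E\,a_{c(u)}+g_u(z)+\delta L_u(z)-e_u(a)+2\gamma\qquad\forall u.\end{aligned}\tag{3}$$
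A point of the domain is *$\gamma$-feasible* if it violates each constraint in the last two lines by at most $\gamma$.

**Lemma 5 (The Convex Program).**

1. *For every frame and guess, every $\gamma$-feasible point has $z$ admissible and $a_n\le(1+\eta)\Psi_n(z)+3M\gamma$.*
2. *For the frame of Lemma 3 and an accurate guess, $(z^*,a^*)$ is feasible.*
3. *With failure probability $2^{-r}$, in time $\mathrm{poly}(n,1/\varepsilon,r)$, one can either certify that (3) is infeasible or find a $\gamma$-feasible point whose objective is at least the optimum of (3) minus $\gamma$.*

Lemmas 4 and 5 are proved in Appendix C. Running times suppress a polynomial factor in the bit length of the weights.

**Algorithm 2: BLM-Plan**

1. For every frame, and every guess listed by Lemma 4, solve (3) as in Lemma 5.
2. Keep the frame and the solution with the largest $a_n$.
3. Return Algorithm 1 with that frame and that $z$.

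**Theorem 1 (Planning with a Hard Budget).** *For every BLM, budget $K$ and $\varepsilon\in(0,1)$, Algorithm 2 runs in time $n^{\mathrm{poly}(1/\varepsilon)}$. With probability at least $3/4$, it returns a polynomial-time sequential policy that has hard budget $K$ and value at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* There are at most $(n+1)^{M+M^2}$ frames. Choose $r$ so that all programs are solved correctly with probability at least $0.9$. If the list for the frame of Lemma 3 contains an accurate guess, Lemma 5 shows that the selected point has $a_n\ge \mathrm{OPT}-\gamma$. Therefore
$$(1+\eta)\Psi_n(z)\ge\mathrm{OPT}-4M\gamma\ge(1-\eta)\mathrm{OPT}.$$
By Lemma 2, the value is at least $(1-5\eta)(1-2\eta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. ∎

Given an LT network on a DAG, append a target $Y$ that puts equal weight on every node. Seeding a node does not affect earlier nodes, so a sequential policy can be run by placing seeds in topological order and observing the cascade.

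**Corollary 1 (Adaptive Seeding).** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time adaptive seeding algorithm for LT networks on DAGs with full-adoption feedback. It uses at most $K$ seeds, and its expected spread is at least $1-\varepsilon$ times that of the best set of $K$ seeds.*

**Remarks.** The first part of Lemma 5 holds for every guess. Repeating Lemma 4 and increasing $r$ therefore makes the failure probability exponentially small. Corollary 1 and Theorem 2 use this amplified version.

The theorem does not extend to all submodular models. With OR gates, take the sets of a maximum coverage instance as roots, replicate each element many times, and let $Y$ average the copies. Everything before $Y$ is deterministic, so observation does not help and the $1-1/e$ hardness of Feige (1998) persists.

The exponent in our running time is large. The theorem shows what is possible in polynomial time, but Algorithm 2 is not practical.

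## 5 Algorithms for Online BLM CCB

### 5.1 A Hard Budget in Every Round

Let $\rho_1$ be the policy that overrides nothing, and let $\rho_u=do(X_u=1)$ for $2\le u<n$. Write $x^u=\mathbb E_{\rho_u}\mathbf X$. These policies need not identify $\theta$, but they identify everything that affects a sequential policy.

**Lemma 6 (Atomic Interventions Suffice).** *For every sequential policy $\rho$ and every $d\in\mathbb R^n$ with $d_n=0$,*
$$\mathbb E_\rho|d\cdot\mathbf X|\le4n\max_u|d\cdot x^u|.$$

**Algorithm 3: BLM-Seq**

1. Set $\ell=C\ln(nT)$ and $\omega=\varepsilon/(Cn^3)$, for a large absolute constant $C$.
2. For $H=1,2,4,\dots$, play each $\rho_u$ for $H$ fresh rounds. Record the empirical means $\hat x^u$ of $\mathbf X$ and $\hat b^u_v$ of $N_v$. Put $\hat m=\max_u\hat b^u_n$, and stop once $\hat mH\ge\ell/\omega^2$.
3. For each $v\ge2$, choose a valid weight vector $\hat\theta_v$ minimizing $\max_u|\hat\theta_v\cdot\hat x^u-\hat b^u_v|$. For $v=n$, also require $\|\hat\theta_n\|_1\le2n\hat m$.
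4. Run Algorithm 2 on $\hat\theta$ with accuracy $\varepsilon/2$ and failure probability $1/T$. Play its policy in all remaining rounds.

**Theorem 2 (Regret Bound of BLM-Seq).** *For every fixed $\varepsilon\in(0,1)$, Algorithm 3 runs in polynomial time, overrides at most $K$ nodes in each round, and satisfies*
$$R_{1-\varepsilon}(T)=O\big(n^8\varepsilon^{-2}\log(nT)\big).$$

**Remarks.** By Proposition 1, for small $\varepsilon$ no efficient fixed-set learner has such a bound unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 2 needs no knowledge of the edges, no weight gap, and no analogue of Assumption 3 of Feng and Chen (2023). The proof is in Appendix D.

### 5.2 A Pooled Budget

Now allow $KT$ overrides in total. Let $\mathrm{OPT}_{\rm avg}\ge\mathrm{OPT}$ be the best value of a sequential policy that makes at most $K$ overrides in expectation. To *keep $S$ on* means to override exactly those $v\in S$ with $N_v=0$.

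**Lemma 7 (Planning with a Price).** *Let $\lambda\ge0$ and $g\in\mathbb R^n$. For $v=n,\dots,1$, compute*
$$q_v=\mathbb I\{v=n\}+g_v+\sum_{w>v}\theta_{v,w}r_w,$$
*where $r_n=q_n$ and $r_w=\min\{q_w,\lambda\}$ for $w<n$. Keeping $\{1<v<n:q_v>\lambda\}$ on maximizes $\mathbb E[Y+g\cdot\mathbf X-\lambda F]$ over all sequential policies, where $F$ is the number of overrides.*

**Algorithm 4: BLM-Pool**

1. Set $\Lambda=nI$, $\lambda=0$ and $\beta=\sqrt n+\sqrt{n\ln(1+T)+2\ln(nT)}$.
2. In each round $t$, while at least $n$ overrides remain:
   - For each $v\ge2$, regress past values of $N_v$ on $(X_1,\dots,X_{v-1})$ with ridge parameter $n$. Let $\hat\theta_v$ be the projection of the result onto the valid weight vectors, in the norm of the regularized Gram matrix.
   - Apply Lemma 7 to $\hat\theta$ for each of the $2n$ vectors $g=\pm n^{5/2}\beta\,\Lambda^{-1/2}\mathbf e_i$. Keep on the set $S_t$ with the largest objective.
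   - Observe $\mathbf X_t$ and $F_t$. Add $\mathbf X_t\mathbf X_t^\top$ to $\Lambda$. Replace $\lambda$ by $\lambda+(F_t-K)/(n\sqrt T)$, clipped to $[0,1]$.
3. Override nothing in any remaining rounds.

**Theorem 3 (Regret Bound of BLM-Pool).** *Algorithm 4 runs in polynomial time, makes at most $KT$ overrides, and satisfies*
$$R_1(T)\le T\,\mathrm{OPT}_{\rm avg}-\mathbb E\sum_{t=1}^TY_t=O\big(n^5\sqrt T\log^{3/2}(nT)\big).$$

**Remarks.** The dependence on $n$ is worse than that of Feng and Chen's BLM-LR. In exchange, the benchmark is stronger, and $2n$ backward passes over the graph replace the enumeration of $\binom nK$ sets. The proof is in Appendix E.

## 6 Conclusion and Future Work

In binary linear models, seeing a variable before overriding it removes the constant-factor loss that computation otherwise forces on CCB. This holds on every DAG and under a hard budget.

Several questions remain open. Theorem 1 competes with the best fixed set, and we do not know whether the best sequential policy with a hard budget can be approximated equally well. A running time of the form $f(\varepsilon)\,\mathrm{poly}(n)$ would be valuable. Our rounding also simulates the parent of every node, so it does not cover hidden variables or cyclic networks.

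# Appendix

## A Proof of Hardness for Fixed Sets (Proposition 1)

Liu and Tao (2026) show that LT influence maximization on DAGs is APX-hard. So for some $\varepsilon_0>0$, it is NP-hard to approximate within $1-\varepsilon_0$.

Given such a network, add $X_1$ with zero outgoing weights, and add a target whose weights on the network nodes are equal and sum to one. Then $\sigma$ is proportional to the spread, it can be evaluated by a forward pass, and $\mathrm{OPT}\ge1/n$.

Take $\alpha=1-\varepsilon_0/2$ and simulate the learner. After polynomially many rounds, the best set played has expected value at least $(1-3\varepsilon_0/4)\mathrm{OPT}$. By Markov's inequality, it is a $(1-\varepsilon_0)$-approximation with probability at least $1/4$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## B Proofs for the Rounding (Section 4.1)

We first record two inequalities:
$$L_u(z)\le2\Psi_u(z),\qquad \Psi_u(\alpha z)\ge\alpha\Psi_u(z)\quad(0\le\alpha\le1).\tag{4}$$
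Let $t_j=\min\{1,z(\Gamma_j)\}$, where $\Gamma_j$ ranges over the segments of $P_u$. The first inequality follows from
$$1-\prod_j(1-t_j)\ge1-e^{-\sum_jt_j}\ge(1-1/e)\min\{1,z(P_u)\}.$$
The second holds because $\min\{1,\alpha z(\Gamma_j)\}\ge\alpha t_j$, and because $1-\prod_j(1-\alpha t_j)$ is concave in $\alpha\in[0,1]$ and vanishes at $0$.

### B.1 Proof of Lemma 2

The hard budget holds by construction. Since $\eta\le s(v)\le s(p(v))\le1$, the coins are well defined. Moreover,
$$s(p(v))-s(v)\le z'_v\,s(c(v)).\tag{5}$$
Generate the coins as $\xi_v=\mathbb I\{U_v<1-s(v)/s(p(v))\}$, with independent uniform $U_v\in[0,1]$. By (5), $\xi_v=1$ implies $U_v<z'_v/\eta$. In particular, node $n$ never fires.

Let $\mathcal G$ be the information consisting of all parents and probes. Given $\mathcal G$, the coins are independent.

**Step 1: some coin on $P_n$ equals $1$ with probability at least $(1-\eta)\Psi_n(z')$.** Let $u$ be the first node of a segment of $P_n$, and let $v\in\Gamma(u)$. The node $c(v)$ is a marked node of $P_u$ in an earlier block than $u$. So $c(v)\le c(u)$, and hence $s(c(v))\ge s(c(u))$.

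Applying the recursion for $s$ along the segment gives
$$s(u)\le\max\big\{\eta,\ s(c(u))\,(1-z'(\Gamma(u)))\big\}.$$
By induction over segments, $s(n)\le\max\{\eta,\Pi\}$, where $\Pi=\prod_\Gamma(1-z'(\Gamma))_+$. Thus $1-s(n)\ge(1-\eta)(1-\Pi)$. Taking expectations proves the claim.

**Step 2: the number $F$ of firing nodes satisfies $\Pr\{F\ge K\}\le\eta^2$.** Note that $z'(B_i)\le(1-\eta)K/M$. Let $F_i$ count the firing nodes in $B_i$. Let $G_i$ be its conditional expectation given $\mathcal G$ and the coins of earlier blocks.

The differences $F_i-G_i$ are orthogonal. Each $F_i$ is at most $\sum_{v\in B_i}\mathbb I\{U_v<z'_v/\eta\}$, a sum of independent indicators with mean at most $K/(M\eta)$. Using $K\ge M/\eta$,
$$\mathbb E\Big(\sum_i(F_i-G_i)\Big)^2\le\sum_i\mathbb EF_i^2\le\frac K\eta+\frac{K^2}{M\eta^2}\le\frac{K^2}M\Big(1+\frac1{\eta^2}\Big).\tag{6}$$

Let $b(v)$ be the first node of $P_v$ outside the block of $v$, and put
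$$A_v=\mathbb I\{\xi=0\text{ on }\Gamma^-(v)\}\,\frac{s(c(v))}{s(b(v))}.$$
Then $0\le A_v\le1/\eta$, and telescoping gives $\mathbb E[A_v\mid\mathcal G]=1$. Given $\mathcal G$ and the coins of earlier blocks, $v$ fires with probability
$$\mathbb I\{\xi=0\text{ on }P_{b(v)}\}\,\frac{s(p(v))-s(v)}{s(b(v))}\le z'_vA_v,$$
by (5). Hence $\sum_iG_i\le Z$, where $Z=\sum_vz'_vA_v$.

The conditional mean $\mathbb E[Z\mid\mathcal G]$ is the constant $\sum_vz'_v\le(1-\eta)K$. Given $\mathcal G$, the variables $A_v$ and $A_w$ are independent if their tails are disjoint. Otherwise their covariance is at most $1/\eta$. Therefore
$$\operatorname{Var}Z\le\frac{Q(z)}\eta\le\frac{5K^2}{M\eta}.\tag{7}$$

If $F\ge K$, then $\sum_i(F_i-G_i)$ or $Z-\mathbb EZ$ is at least $\eta K/2$. By (6), (7), Chebyshev's inequality and $\eta\le0.1$,
$$\Pr\{F\ge K\}\le\frac4{M\eta^2}\Big(1+\frac1{\eta^2}+\frac5\eta\Big)\le\frac8{M\eta^4}\le\eta^2 .$$

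**Step 3: running out of budget costs at most $\eta L_n(z)$.** Suppose some coin on $P_n$ equals $1$, and let $w$ be the smallest such node. Then $w$ fires, and $Y=1$ unless at least $K$ nodes smaller than $w$ fire.

Let $E_v$ be the event that $v$ is the largest node of $P_n$ with $U_v<z'_v/\eta$. In the failing case, $E_v$ holds for some $v\ge w$, and at least $K$ nodes smaller than $v$ fire.

The event $E_v$ depends only on $p(u)$ for $u>v$ and on $U_u$ for $u\ge v$. The firings below $v$ depend only on the probes and on $(p(u),U_u)$ for $u<v$. They are therefore independent of $E_v$. The failing case has probability at most
$$\eta^2\sum_v\Pr\{E_v\}\le\eta^2\,\mathbb E\min\{1,z'(P_n)/\eta\}\le\eta L_n(z).$$

By Steps 1 and 3 and (4), the value is at least
$$(1-\eta)(1-2\eta)\Psi_n(z)-2\eta\Psi_n(z)\ge(1-5\eta)\Psi_n(z).\qquad∎$$

### B.2 Proof of Lemma 3

A tail follows parents through unmarked nodes and stops just before a marked node. So two tails intersect exactly when they are nonempty and have the same last node. Hence
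$$Q(z)=\mathbb E\sum_uz\big(\{v:\Gamma^-(v)\text{ ends at }u\}\big)^2,$$
which is convex.

Choose blocks that each contain at most $\lceil(K+1)/M\rceil\le K/M+1\le(1+\eta)K/M$ nodes of $S^+$. Choose the anchors independently and uniformly from $S^+$. Pairs of nodes in a common block contribute at most $(1+\eta)(K+1)K/M$ to $Q(z^*)$.

Now fix $v\in S^+$, and let $w$ be uniform in $S^+$. Suppose that $w$ lies in an earlier block than $v$ and that their tails intersect. Then the largest common node $u$ of $P_v$ and $P_w$ belongs to $\Gamma^-(v)$. Until it meets $P_v$, the lineage $P_w$ uses fresh parent choices. In bounding the probability that $u\in\Gamma^-(v)$, we may therefore replace $P_w$ by an independent walk $W$ from $w$.

Fix a block $B_i$. Define the *score* of a walk as its largest node in $P_v\cap B_i$, or $0$ if there is none. If $u\in\Gamma^-(v)\cap B_i$, then all nodes of $P_v\cap B_i$ that are at least $u$ are unmarked. So $W$ has a strictly larger score than every probe of $B_i$.

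Given $P_v$, and averaging over $w$ and the anchors, $W$ and these $M^2$ probes are independent and identically distributed. The event therefore has probability at most $1/(M^2+1)$. Summing over $i$ gives at most $1/M$.

Since $K+1\le(1+\eta)K$, the average of $Q(z^*)$ over the anchors is at most
$$\frac{(1+\eta)(K+1)K}M+\frac{2(K+1)^2}M\le\frac{3(1+\eta)^2K^2}M\le\frac{4K^2}M .$$
Some choice of anchors attains this bound. ∎

## C Proofs for the Optimization (Section 4.2)

### C.1 Proof of Lemma 4

**Step 1: cells.** For a walk $W$, let $\tau(W)=\min(W\cap S^+)$, with $\min\emptyset=\infty$. Give node $j$ the mass $\sum_W\Pr\{\tau(W)=j\}$, where $W$ ranges over all $M^3$ probes. The total mass is at most $M^3$.

We partition $\{1,\dots,n\}$ into intervals called *cells*. Each node of mass greater than $\delta^2/8$ is a singleton cell. The remaining runs of nodes are split greedily into intervals of mass at most $\delta^2/4$. There are at most $J=\lceil25M^3/\delta^2\rceil$ cells.

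**Step 2: the list.** For a marked node $j\ge1$, let $W(j)$ be the first probe of its block that contains $j$, in a fixed ordering of the probes. Set $\chi(j)=1$ in either of two cases:

- $\tau(W(j))$ lies in a cell earlier than the cell of $j$;
- $\{j\}$ is a cell and $\tau(W(j))=j$.

Otherwise set $\chi(j)=0$, and set $\chi(0)=0$. The function $\chi$ is determined by the probes, the cells, and one label per probe recording the cell of its $\tau$, or $\infty$.

The procedure draws $N$ independent realizations of the probes. It lists the guesses obtained from all partitions into at most $J$ intervals and all assignments of labels. There are at most
$$n^J(J+1)^{M^3N}=n^{\mathrm{poly}(1/\varepsilon)}$$
of them. We show that the true cells and labels give an accurate guess with probability at least $0.9$.

**Step 3: the bias.** Fix a prefix $\pi$ from $u$, and condition throughout on $P_u$ beginning with $\pi$. For a node $j\ge1$ and a particular probe $W$, consider the event
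$$\{\pi\subseteq\Gamma(u),\ c(u)=j,\ W(j)=W\}.$$
It is determined by the visits of $P_u$ and the probes to nodes $\ge j$. On this event, $j$ comes after $\pi$. Given the event, the continuations of $P_u$ and $W$ from $j$ are therefore two independent walks from $j$. In particular, $\mathbb I\{\tau(W)\le j\}$ has conditional mean $a^*_j$.

If the cell of $j$ is not a singleton, let $\phi_j$ be the probability that a walk from $j$ has its $\tau$ in that cell. Put $\phi_j=0$ otherwise, and $\phi_0=0$. By the definition of $\chi$, the conditional mean of $\chi(j)$ is $a^*_j-\phi_j$. Averaging over the $N$ realizations gives
$$\mathbb E\hat D(\pi)-D_{a^*}(\pi)=\mathbb E\big[\mathbb I\{\pi\subseteq\Gamma(u)\}\,\phi_{c(u)}\big].$$

Because the two continuations are independent,
$$\mathbb E\big[\mathbb I\{\pi\subseteq\Gamma(u)\}\,\phi_{c(u)}^2\big]\le\Pr\{\tau(P_u)\text{ and }\tau(W)\text{ lie in the same non-singleton cell for some probe }W\}.$$
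The probes are independent of $P_u$, and every non-singleton cell has mass at most $\delta^2/4$. So the right side is at most $\delta^2/4$. By the Cauchy–Schwarz inequality,
$$|\mathbb E\hat D(\pi)-D_{a^*}(\pi)|\le\delta/2 .$$

**Step 4: concentration.** The cells do not depend on the sampled realizations, so $\hat D(\pi)$ is an average of $N$ independent variables in $[0,1]$. By Hoeffding's inequality,
$$\Pr\{|\hat D(\pi)-D_{a^*}(\pi)|>\delta\}\le2e^{-N\delta^2/2}\le\frac{\gamma}{10n^2}.$$
There are $n$ lineages, each with at most $n$ prefixes. The sum over $u$ of the probabilities in the definition of accuracy thus has expectation at most $\gamma/10$. Markov's inequality finishes the proof. ∎

### C.2 Proof of Lemma 5

Along $P_u$, the numbers $\Delta_z(\pi)$ are nonnegative and sum to $\min\{1,z(P_u)\}\le1$.

**Part 1.** Admissibility holds because $\gamma\le K^2/M$. By (2) and the definition of $e_u$,
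$$g_u(z)\le\mathbb E[y_u(1-a_{c(u)})]+\delta L_u(z)+e_u(a).$$
A $\gamma$-feasible point therefore satisfies
$$a_u\le\mathbb E[y_u+(1-y_u)a_{c(u)}]+2\delta L_u(z)+3\gamma .$$
Given $c(u)$, the rest of $P_u$ is a fresh walk, so $\mathbb EL_{c(u)}(z)\le L_u(z)$. Using (1) and induction on $i$, every $u\in B_i$ satisfies
$$a_u\le\Psi_u(z)+i\,(2\delta L_u(z)+3\gamma).$$
By (4), $a_n\le(1+4M\delta)\Psi_n(z)+3M\gamma$, and $4M\delta=\eta$.

**Part 2.** Lemma 3 gives the constraints on $z^*$. Both $\hat D$ and $D_{a^*}$ take values in $[0,1]$. Accuracy and (2) therefore give
$$e_u(a^*)\le\gamma,\qquad \mathbb E[y_u(1-a^*_{c(u)})]\le g_u(z^*)+\delta L_u(z^*)+\gamma .$$
By (1), $a^*_u=\mathbb Ea^*_{c(u)}+\mathbb E[y_u(1-a^*_{c(u)})]$, so the last constraint of (3) holds.

**Part 3.** Replace every expectation in (3) by an average over polynomially many samples, using the sum-of-squares form of $Q$. For each sampled prefix, estimate $\hat D(\pi)$ and the coefficients of $D_a(\pi)$ by continuing the walk from its last node.

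All integrands are bounded by $\mathrm{poly}(n)$ and are $\mathrm{poly}(n)$-Lipschitz on $[0,1]^{2n}$. Apply Hoeffding's inequality and a union bound over a grid of size $\exp(O(n\log(n/\gamma)))$. With $\mathrm{poly}(n,1/\gamma,r)$ samples, all constraints are then uniformly accurate to $\gamma/4$, except with probability $2^{-r}$.

Relax the empirical constraints by $\gamma/2$. The result is an explicit convex program of polynomial size, with piecewise linear constraints and one quadratic constraint. Every feasible point of (3) satisfies its relaxed constraints with slack $\gamma/4$. Solving it to accuracy $\gamma/4$ by the ellipsoid method proves the claim. ∎

## D Proofs for BLM-Seq (Section 5.1)

### D.1 Proof of Lemma 6

Define vectors $t^u$ by $t^u_w=\Pr\{u\in P_w\}$. Put $\zeta_1=1$ and $\zeta_u=X_u-\theta_u\cdot\mathbf X$ for $u\ge2$. Solving this triangular system gives $\mathbf X=\sum_u\zeta_ut^u$.

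Let $\kappa_u=\Pr_{\rho_1}\{X_u=0\}$. Taking expectations gives $x^1=t^1$ and $x^u=t^1+\kappa_ut^u$ for $2\le u<n$.

In the live-edge form, overrides only raise values. Hence, under any policy $\rho$ and for $u\ge2$,
$$\mathbb E_\rho|\zeta_u|\le\mathbb E_\rho(1-X_u)+\mathbb E_\rho(1-\theta_u\cdot\mathbf X)\le2\kappa_u .$$
Since $d\cdot t^n=0$,
$$\mathbb E_\rho|d\cdot\mathbf X|\le|d\cdot x^1|+2\sum_{u=2}^{n-1}|d\cdot(x^u-x^1)|\le4n\max_u|d\cdot x^u|.\qquad∎$$

### D.2 Proof of Theorem 2

Let $m=\max_u\mathbb E_{\rho_u}Y$. Since $m\ge\max_u\theta_{u,n}$,
$$m\le\mathrm{OPT}\le\|\theta_n\|_1\le nm .$$
We may assume $m>0$. By Bernstein's inequality, with probability at least $1-1/T$ the following hold in every phase:

- all empirical means are accurate to $\sqrt{\ell/H}$;
- the empirical means of $Y$ are accurate to $\sqrt{m\ell/H}+\ell/H$.

Assume this event and the success of the planner. The remaining cases contribute at most $2$ to the regret.

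Exploration stops by the first phase with $mH\ge2\ell/\omega^2$. It lasts $O(n\ell/(m\omega^2))$ rounds, so it costs
$$O(n^2\ell/\omega^2)=O\big(n^8\varepsilon^{-2}\log(nT)\big).$$

At the stopping phase, $\ell/H\le\omega^2\hat m$. It follows that $m/2\le\hat m\le2m$, that all means are accurate to $\omega$, and that the means of $Y$ are accurate to $O(\omega m)$.

The true weights are feasible in step 3. Comparing their residuals with those of $\hat\theta$, the errors $d_v=\hat\theta_v-\theta_v$ satisfy
$$\max_u|d_v\cdot x^u|\le4\omega\quad(v<n),\qquad \max_u|d_n\cdot x^u|=O(nm\omega).$$

Run any sequential policy $\rho$ under $\theta$ and under $\hat\theta$, and couple the natural values maximally at each node. By Lemma 6, the two runs differ before node $n$ with probability at most
$$\sum_{1<v<n}\mathbb E_\rho|d_v\cdot\mathbf X|\le16n^2\omega .$$
The two values of $\rho$ therefore differ by at most
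$$16n^2\omega\,\|\hat\theta_n\|_1+\mathbb E_\rho|d_n\cdot\mathbf X|=O(n^3m\omega)\le\varepsilon\,\mathrm{OPT}/4,$$
provided $C$ is large enough.

Apply this bound to the fixed set $S^*$ and to the returned policy. The true value of the returned policy is at least
$$(1-\varepsilon/2)(1-\varepsilon/4)\mathrm{OPT}-\varepsilon\,\mathrm{OPT}/4\ge(1-\varepsilon)\mathrm{OPT}.$$
So the rounds after exploration add nothing to $R_{1-\varepsilon}(T)$. ∎

## E Proofs for BLM-Pool (Section 5.2)

### E.1 Proof of Lemma 7

For any policy, put $x=\mathbb E\mathbf X$ and $b_v=\theta_v\cdot x$. Then $b_v\le x_v\le1$, $x_n=b_n$, and $\mathbb EF\ge\sum_{1<v<n}(x_v-b_v)$. The recursion gives
$$x_n+g\cdot x=\sum_vq_vx_v-\sum_{w\ge2}r_wb_w .$$
Hence
$$\mathbb E[Y+g\cdot\mathbf X-\lambda F]\le q_1+\sum_{1<v<n}\big[(q_v-\lambda)x_v+(\lambda-r_v)b_v\big].$$
If $q_v>\lambda$, the bracket equals $(q_v-\lambda)x_v\le q_v-\lambda$. Otherwise it equals $-(\lambda-q_v)(x_v-b_v)\le0$. The stated policy attains all these bounds with equality. ∎

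### E.2 Proof of Theorem 3

Write $\|x\|=\sqrt{x^\top\Lambda^{-1}x}$ for the current $\Lambda$. By Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011), with probability at least $1-1/T$ every ridge estimate stays within $\beta$ of $\theta_v$ in the norm of its regularized Gram matrix. Projection preserves this bound. Each such matrix is a principal submatrix of $\Lambda$, so
$$|(\hat\theta_v-\theta_v)\cdot x|\le\beta\|x\|\quad\text{for all }v\text{ and }x .$$
The failure event contributes $O(n)$ below.

**Step 1: optimism.** For the policy that keeps $S$ on, let $(x,b)$ and $(\hat x,\hat b)$ be the mean values and mean natural values under $\theta$ and $\hat\theta$. We have
$$\hat b_v-b_v=\hat\theta_v\cdot(\hat x-x)+(\hat\theta_v-\theta_v)\cdot x,$$
and the same identity holds with the two models exchanged. Induction on $v$ gives
$$|\hat x_v-x_v|\le|\hat b_v-b_v|\le n\beta\min\{\|x\|,\|\hat x\|\}.$$
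Since $\Lambda\succeq nI$, this implies $\|\hat x\|\le(1+n\beta)\|x\|$.

The priced value is $V_\lambda(S)=x_n-\lambda\sum_{v\in S}(1-b_v)$. It differs from its estimate under $\hat\theta$ by at most $n^2\beta\|\hat x\|$. The largest bonus $g\cdot\hat x$ lies between $n^2\beta\|\hat x\|$ and $n^{5/2}\beta\|\hat x\|$. So the selected set, with true mean vector $x_t$, satisfies
$$V_{\lambda_t}(S_t)\ge\max_SV_{\lambda_t}(S)-2n^{5/2}\beta(1+n\beta)\|x_t\| .$$
By Lemma 7 with $g=0$, the maximum is at least $\mathrm{OPT}_{\rm avg}-\lambda_tK$.

**Step 2: summation.** Let $T'$ be the last round in which step 2 of the algorithm runs. By Jensen's inequality and Lemma 11 of Abbasi-Yadkori et al. (2011),
$$\mathbb E\sum_{t\le T'}\|x_t\|\le\mathbb E\sum_{t\le T'}\|\mathbf X_t\|\le\sqrt{2nT\ln(1+T)} .$$
Whether $t\le T'$ is known before round $t$. Therefore
$$\mathbb E\sum_{t\le T'}Y_t\ge\mathbb E\Big[T'\,\mathrm{OPT}_{\rm avg}+\sum_{t\le T'}\lambda_t(F_t-K)\Big]-O\big(n^5\sqrt T\log^{3/2}(nT)\big).$$

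**Step 3: the budget.** A round uses fewer than $n$ overrides, so the total never exceeds $KT$. Since $|F_t-K|\le n$, the standard bound for projected gradient ascent gives, for every $\lambda\in[0,1]$,
$$\sum_{t\le T'}\lambda_t(F_t-K)\ge\lambda\sum_{t\le T'}(F_t-K)-n\sqrt T .$$
If $T'=T$, take $\lambda=0$. Otherwise take $\lambda=1$ and use
$$\sum_{t\le T'}(F_t-K)\ge K(T-T')-n\ge(T-T')\,\mathrm{OPT}_{\rm avg}-n .$$
In both cases, the bracket in Step 2 is at least $T\,\mathrm{OPT}_{\rm avg}-n-n\sqrt T$. ∎
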